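# On Depth and Derandomisation in PAC-Bayes: the Price of an Erf Layer

Claude

*Autonomous unpublished manuscript*

**Abstract.** Biggs and Guedj (2022a) derandomise PAC-Bayes bounds for networks with one hidden erf layer by writing them as averages of bounded voters. We determine how far this extends in depth, for networks whose row $L_1$ norms have product at most one. Every deep erf or tanh network turns out to be an exact average of formulas built from majority gates. This gives a complexity term of order $\gamma^{-4}$ in the margin $\gamma$ at every depth and width, or $\gamma^{-7}$ with arbitrary biases. We then show that the one-layer order $\gamma^{-2}$ cannot be kept by any data-free prior and any posterior. In the worst case each erf layer multiplies the cost by a factor between $1.08$ and $\pi/2$, until the depth is of order $\log(1/\gamma)$.

## 1 INTRODUCTION

PAC-Bayesian bounds certify randomised predictors, and a margin lets us transfer the certificate to a deterministic one. Biggs and Guedj (2022a) isolate the quantity that governs this transfer. It is the least divergence $\kappa$ from the prior of a random *proxy* which, at each input, reproduces the margin to within $\gamma/2$ except with probability about $\epsilon$.

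For $L_1$-normed linear prediction in dimension $N$ they obtain $\kappa=O(\gamma^{-2}\log N\log(1/\epsilon))$. They obtain the same dependence on $\gamma$ and $\epsilon$ for a single hidden erf layer (a SHEL network), since an erf unit is the mean of a noisy sign. In a deeper network their averaging argument reaches the last two layers and leaves the others random. Naively repeating the sampling step costs a further $\gamma^{-2}$ per layer.

Can every layer be derandomised at a cost that does not grow with depth? If so, does the order $\gamma^{-2}$ survive? The answers are yes and no. Let $\kappa_d^\star$ be the worst-case cost, under the best prior, of normalised bias-free erf networks with at most $d$ hidden layers. For $\gamma\le1/2$, $\epsilon\le1/400$ and large $N$, we prove

$$
\tfrac1{64}\,1.08^{\min\{d,\ \lfloor c\log(1/2\gamma)\rfloor\}}
\;\le\;\frac{\kappa_d^\star}{\gamma^{-2}\log N\log(1/\epsilon)}
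\;\le\;130\min\Big\{\Big(\frac\pi2\Big)^{d},\ \frac{16}{\gamma^2}\Big\},\tag{1}
$$

where $c>0$ is an absolute constant. Up to constant factors, the price of depth is therefore $\exp\Theta(\min\{d,\log(1/\gamma)\})$.

**Contributions and structure.** Section 2 recalls the framework and discusses earlier work.

- **Section 3** writes deep erf and tanh networks as exact averages of small formulas, and derives margin bounds free of depth, width and the size of the biases.
- **Section 4** proves the lower bound. It covers every accurate posterior, whether or not it comes from averaging.

Section 5 says what remains open.

**Notation.** Examples $(x,y)\in[-1,1]^N\times\{\pm1\}$ are drawn from $\mathcal D$. We write $L_\gamma(f)=\mathbb P_{\mathcal D}\{yf(x)\le\gamma\}$, $L=L_0$ and $L(P)=\mathbb E_{f\sim P}L(f)$. The empirical margin loss on $m$ examples is $\hat L_\gamma$.

A network with $d$ hidden layers computes

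$$u_1=W_1x+b_1,\qquad u_{t+1}=W_{t+1}\sigma(u_t)+b_{t+1},\qquad F(x)=u_{d+1}\in\mathbb R .$$

The activation $\sigma$ is either $\tanh$ or "erf", by which we mean $\int_0^ue^{-s^2}ds$. Other scalings can be absorbed into the weights. Let $M_t>0$ bound the $L_1$ norm of every row of $W_t$, and put $\Lambda=\prod_{t\le d+1}M_t$.

The class $\mathcal F_d$ contains the bias-free networks with at most $d$ hidden layers, any widths, and $\Lambda\le1$. The class $\mathcal F_d^+$ also allows arbitrary biases, subject only to $|F(0)|\le1$. After rescaling, it includes logistic networks.

## 2 THE COST OF DERANDOMISATION

**Definition 1** (Biggs and Guedj, 2022a, for a deterministic binary predictor). A distribution $P$ on functions is a $(\gamma,\epsilon)$-*proxy* for $F$ if

$$\mathbb P_{f\sim P}\{y(F(x)-f(x))>\gamma/2\}\le\epsilon\quad\text{for every }(x,y).$$

We let $\kappa(F,P_0;\gamma,\epsilon)$ be the infimum of $\operatorname{KL}(P,P_0)$ over proxies, and $\kappa_d^\star=\inf_{P_0}\sup_{F\in\mathcal F_d}\kappa(F,P_0;\gamma,\epsilon)$.

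Proxies need not be networks. Theorem 1 of that paper states that, for fixed $P_0$, $\gamma$ and $\epsilon$, with probability at least $1-\delta$ every $F$ satisfies

$$
\operatorname{kl}\big(\hat L_\gamma(F)+\epsilon:L(F)-\epsilon\big)\le\frac{\kappa(F,P_0;\gamma,\epsilon)+\log(2\sqrt m/\delta)}{m},\tag{2}
$$

where $\operatorname{kl}$ is the one-sided Bernoulli divergence.

**Technical overview.** We replace each unit by a vote among a random number of its inputs. A large vote is needed only when the unit can saturate, and saturation shrinks the range of the network. Once the range is below $\gamma/4$ a constant is a proxy, so the total amount of voting is limited by the margin alone. For the lower bound we split a signal between the first and third moments of a layer's pre-activations. The network collects both parts, but no choice of vote size collects both efficiently.

**Related work.** Sampling proofs of margin bounds go back to Schapire et al. (1998). For deep $L_1$-bounded sigmoid networks, Bartlett (1998) obtains a power of $1/\gamma$ that grows with depth. Daniely and Granot (2019) build unbiased compressions of smooth networks of constant depth under Euclidean norms. Within PAC-Bayes, Biggs and Guedj (2022b) average one erf or GELU layer. Letarte et al. (2019) aggregate deep sign networks, with a divergence that grows with the architecture. Banerjee et al. (2020) and Lemire Paquin et al. (2026) derandomise using curvature or smoothness.

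For bias-free networks with fixed $M_t$, Rademacher arguments give sample complexity $O((d+\log N)/\gamma^2)$ (Golowich et al., 2018). The $d$ disappears for odd activations (Neyshabur et al., 2015). This is the benchmark which, by our lower bound, PAC-Bayes cannot meet. With unrestricted biases we know of no earlier depth-free bound by any method.

Livni and Moran (2020) prove a limitation of PAC-Bayes for thresholds on a line, where no margin is assumed. Picard-Weibel et al. (2025) give necessary conditions on the prior. Feldman and Xiao (2015) relate a close analogue of $\kappa^\star_d$ to one-way communication. None of these determines the cost for a norm-bounded class of networks.

## 3 AVERAGING DEEP NETWORKS

### 3.1 A sigmoid is a random vote

Both activations are odd and bounded by one. For some random $\tau>0$ with $\mathbb E\tau=1$, both satisfy

$$\sigma'(u)=\mathbb Ee^{-\tau u^2},\qquad\sigma'(u)\le(1+2u^2/3)^{-3/2}.\tag{3}$$

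For erf, take $\tau=1$. For tanh, the product formula for $\cosh$ gives $\sigma'(u)=\prod_{k\ge1}(1+a_ku^2)^{-2}$ with $a_k=4/((2k-1)\pi)^2$. So $\tau$ is a sum of independent Gamma variables of shape $2$ and scales $a_k$, and $\mathbb E\tau=2\sum_ka_k=1$. The inequality follows from $\cosh^4u\ge(1+u^2/2)^4\ge(1+2u^2/3)^3$.

For integers $i,j\ge0$, the *threshold gate* $T_{i,j}$ takes $i+j+1$ signs and returns $+1$ if at least $i+1$ of them are $+1$, and $-1$ otherwise. It is a majority gate when $i=j$. We extend it multilinearly to inputs in $[-1,1]$ and abbreviate $T_{i,j}(p,\dots,p)$ to $T_{i,j}(p)$.

An input is pivotal when exactly $i$ of the others are $+1$. Hence $T_{i,j}'(p)\propto(1+p)^i(1-p)^j$, and $(1+T_{i,j})/2$ is the distribution function of this Beta density on $[-1,1]$.

**Lemma 1.** *Let $A>0$ and $b\in\mathbb R$, and set*

$$I_b=\frac12\int_{-1}^1\sigma'(b+As)\,ds,\qquad Z_b=\sigma'(|b|-A)+A^2\int_{-1}^1(1-s)\,\mathbb E\big[\tau e^{-\tau(|b|+As)^2}\big]ds .$$

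*There are a random threshold gate $T$ with expected fan-in $Z_b/I_b$ and a constant $c_b$ such that*

$$\sigma(b+Ap)=c_b+AI_b\,\mathbb E\,T(p)\qquad\text{for all }p\in[-1,1].$$

*If $b=0$, then $c_b=0$ and $T$ is a majority gate.*

*Proof.* By oddness we may assume $b\ge0$. Draw $(\tau,s)$ with density proportional to $e^{-\tau(b+As)^2}$, relative to the law of $\tau$ and Lebesgue measure on $[-1,1]$. Then $s$ has distribution function

$$p\mapsto\frac{\sigma(b+Ap)-\sigma(b-A)}{2AI_b}.$$

Given $(\tau,s)$, draw independent Poisson variables $J$ and $J'$ with means $\tau A^2(1-s^2)$ and $2\tau bA(1-s)$. We have the identity

$$(b+As)^2+A^2(1-s^2)+2bA(1-s)=(b+A)^2 .$$

So the exponential factors in the joint density do not depend on $s$. Given $(\tau,J,J')$, the density of $s$ is therefore proportional to $(1+s)^J(1-s)^{J+J'}$. Put $T=T_{J,J+J'}$. The distribution function of $s$ is then also $(1+\mathbb E\,T(p))/2$. This proves the representation, with $c_b=(\sigma(b+A)+\sigma(b-A))/2$. If $b=0$ then $J'=0$.

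The fan-in $1+2J+J'$ has conditional mean

$$1+2\tau A(1-s)(b+As)+2\tau A^2(1-s).$$

Take expectations and multiply by $I_b$. The first term gives $I_b$. The second gives $-\frac12\int(1-s)\frac{d}{ds}\sigma'(b+As)\,ds=\sigma'(b-A)-I_b$. The third gives the integral term of $Z_b$. ∎

For erf with $b=0$ and large $A$, the gate is a majority of about $2A^2$ inputs and behaves like the noisy sign of the SHEL construction. For small $A$ it is usually the identity and occasionally a majority of three.

The following estimates, proved in Appendix A, compare the fan-in with the factor $I=I_0=\sigma(A)/A$ by which the unit shrinks its range.

**Lemma 2.** *For all $A>0$ and $b\in\mathbb R$:*

- *(a) $I^{-3}\ge1+A^2$ and $I^{-6}\ge1+2A^2$.*
- *(b) $Z_0\le1+A^2$ and $Z_bI\le5$. For erf, $Z_0I\le\pi/2$.*
- *(c) $I_b\le I$, and $Z_bC+I-I_b\le C+2A^2(C+1)$ for every $C\ge2$.*

### 3.2 Networks as random formulas

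A *formula* $f$ is a finite tree of threshold gates whose leaves are labelled $0$ or $\pm x_k$. It takes values in $[-1,1]$, and its size $|f|$ is its number of leaves. Since $-T_{i,j}(z)=T_{j,i}(-z)$, the negation of a formula is a formula of the same size.

**Theorem 1.** *Let $F$ have $d$ hidden layers. Define $A_1=M_1$, $A_{t+1}=M_{t+1}\sigma(A_t)$, $R=A_{d+1}$ and $G=\Lambda/R\ge1$. There are a constant $c_F$ and a random formula $f$ with*

$$F(x)=c_F+R\,\mathbb Ef(x)\quad\text{for all }x,\qquad\mathbb E|f|\le G^2\min\{6^d,\,3G^5\}.$$

*If $F$ has no biases, then $c_F=0$, all gates are majorities, and*

$$\mathbb E|f|\le G^2\min\{B^d,\,G^2\},$$

*where $B=\pi/2$ for erf and $B=5$ for tanh.*

*Proof.* We show by induction that each coordinate of $u_t$ has the form $b+A_t\mathbb Ef$, where $b$ is a constant and $f$ a random formula. Each row of $W_t/M_t$ is a convex combination of signed basis vectors. For $t=1$ this gives the claim with $|f|=1$.

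Suppose that a coordinate equals $b+A\,\mathbb Ef$, where $A=A_t$ and $\mathbb E|f|\le C$. Build a formula $f'$ as follows. With probability $I_b/I$, apply the gate of Lemma 1 to independent copies of $f$. Otherwise return the leaf $0$. By multilinearity,

$$\sigma(b+A\,\mathbb Ef)=c_b+\sigma(A)\,\mathbb Ef',\qquad\mathbb E|f'|\le C':=\frac{Z_bC+I-I_b}{I}.$$

Choosing a random signed unit according to a row of $W_{t+1}/M_{t+1}$ completes the inductive step.

Without biases, $b=0$ throughout, and Lemma 2(a,b) gives $C'\le CI^{-2}\min\{B,I^{-2}\}$.

With biases, Lemma 2(b) gives $C'\le C(Z_b+I)/I\le6CI^{-2}$. For $C\ge2$, Lemma 2(a,c) also gives

$$C'+1\le(C+1)(1+2A^2)/I\le(C+1)I^{-7},$$

and we start this recursion from $C=2$.

All the bounds now follow from $\prod_{t\le d}\sigma(A_t)/A_t=R/\Lambda=1/G$. ∎

**Related work.** Lemma 1 is an explicit Bernoulli factory in the sense of Keane and O'Brien (1994). When all $A_t$ are small, the bias-free construction becomes the ternary voting model of Etheridge et al. (2017) for the Allen–Cahn equation. An et al. (2023) represent other reaction terms by random thresholds. What we add is an exact identity for erf and tanh at every scale, and a bound on the size in terms of the lost range.

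### 3.3 Margin bounds at every depth

**Theorem 2.** *Fix $\gamma\in(0,1]$ and $\epsilon\in(0,1/2]$. There is a prior $P_0$, depending only on $N,\gamma,\epsilon$, such that for every $d$,*

$$\kappa(F,P_0;\gamma,\epsilon)\le\frac{65\,\Gamma}{\gamma^2}\log(384N)\log\frac1\epsilon,\qquad
\Gamma=\begin{cases}\min\{B^d,\ (4/\gamma)^2\}&\text{for }F\in\mathcal F_d,\\ \min\{6^d,\ 3(4/\gamma)^5\}&\text{for }F\in\mathcal F_d^+.\end{cases}$$

**Proof outline.** We average about $R^2\gamma^{-2}\log(1/\epsilon)$ copies of the formula and pay $O(\log N)$ for each leaf. The factor $R^2$ cancels $G^2$, and only the case $R>\gamma/4$ needs any copies. Appendix B has the full proof.

Taking $\epsilon=1/m$ in (2) shows that, with probability at least $1-\delta$, simultaneously for all depths and widths,

$$L(F)\le2\hat L_\gamma(F)+O\Big(\frac{\gamma^{-4}\log(2N)\log m+\log(1/\delta)}{m}\Big).$$

With arbitrary biases, $\gamma^{-7}$ replaces $\gamma^{-4}$.

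**Deep SHEL networks.** Suppose the coordinates $x_k$ are replaced by $N$ units

$$\operatorname{erf}\Big(\frac{U_k\cdot x}{\sqrt2\,\|x\|_2}\Big)=\mathbb E_{w\sim\mathcal N(U_k,\mathrm{Id})}\operatorname{sign}(w\cdot x),$$

with erf in its standard scaling. Draw a separate $w$ at each leaf, and centre the prior for it at $U_k^0$. Multilinearity preserves the mean. By the chain rule, Theorem 2 holds with $\log(384N)+\frac12\max_k\|U_k-U_k^0\|_2^2$ in place of $\log(384N)$. Any number of layers can thus be stacked on a SHEL layer and fully derandomised.

## 4 EVERY LAYER HAS A PRICE

**Theorem 3.** *There are constants $\beta>1$ and $c,C>0$ depending only on $\sigma$, with $\beta=1.08$ for erf, for which the following holds. Let*

$$0<\gamma\le\tfrac12,\qquad0<\epsilon\le\tfrac1{400},\qquad d\le c\log\tfrac1{2\gamma},\qquad\log N\ge C(d+1)\log\tfrac1{\gamma\epsilon}.$$

*For every prior $P_0$ there are $F\in\mathcal F_d$ and a distribution $\mathcal D$ with $L_{\gamma/2}(F)\le\epsilon$, such that every $P$ with $L(P)\le2\epsilon$ has*

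$$\operatorname{KL}(P,P_0)\ge\frac{\beta^d}{64\gamma^2}\log N\log\frac1\epsilon .$$

*In particular, the same lower bound holds for $\kappa(F,P_0;\gamma,\epsilon)$.*

Theorems 2 and 3 together give (1).

**Remark.** At the largest permitted depth the bound is $\Omega(\gamma^{-2-c\log\beta}\log N)$. The row norms of our example do not depend on the prior, so at fixed $\epsilon$ a Rademacher bound certifies it from $O(\gamma^{-2}\log N)$ examples. The polynomial gap is therefore a cost of the PAC-Bayesian method. Partial derandomisation cannot close it, because $P$ is arbitrary.

**Proof outline.** We broadcast the label down a tree. A network recovers it from the leaves, losing a factor $\Delta$ in margin per level. Any fixed set of leaves loses information at the faster rate $\Delta^2/\beta$ per level. Finally we hide each leaf among many input coordinates, so that a posterior pays about $\log N$ for each leaf it uses.

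### 4.1 One layer

For a uniform sign $\xi$ and an observation $Y$, write $h(\xi;Y)=\mathbb E\big[\mathbb E[\xi\mid Y]^2\big]$.

**Lemma 3.** *There are $A>0$, $\beta>1$ and a law $\nu$ on $[-1,1]$, with $\Delta:=\mathbb E_{p\sim\nu}\,\sigma(Ap)/A\in(0,1)$, for which the following holds. Let $\xi$ be a uniform sign and let $p\sim\nu$ be independent of it. Given both, let $\xi_1,\xi_2,\dots$ be independent signs of mean $\xi p$. Then*

$$h(\xi;\xi_1,\dots,\xi_n)\le n\Delta^2/\beta\qquad\text{for all }n\ge0.$$

*For erf one can take $\beta=1.08$.*

*Proof.* Let $\nu_0$ be the law of $q=2U-1$ with $U\sim\mathrm{Beta}(\alpha,\alpha)$. Let $\phi_k$ be its orthonormal polynomials with positive leading coefficients, so that $\phi_1(q)=\sqrt{2\alpha+1}\,q$. Set

$$\psi=\phi_1-2\phi_3,\qquad\eta=1/\max_{[-1,1]}|\psi|,\qquad\nu=(1+\eta\psi)\,\nu_0 .$$

Since $\psi$ is odd, $q=\xi p$ has law $\nu_0$ and $\mathbb E[\xi\mid q]=\eta\psi(q)$.

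*The information.* Let $X$ count the positive signs among $\xi_1,\dots,\xi_n$. We use the classical diagonalisation of the beta–binomial pair (Diaconis et al., 2008). The operator $g\mapsto\mathbb E[\mathbb E[g(U)\mid X]\mid U]$ is self-adjoint. It sends $U^k$ to $\lambda_kU^k$ plus terms of lower degree, where

$$\lambda_k=\prod_{i=0}^{k-1}\frac{n-i}{n+2\alpha+i}\le\rho^k,\qquad\rho=\frac n{n+2\alpha}.$$

The $\phi_k$ are therefore its eigenfunctions, with eigenvalues $\lambda_k$. Using $4\rho(1-\rho)\le1$,

$$h(\xi;\xi_1,\dots,\xi_n)=\eta^2(\lambda_1+4\lambda_3)\le\eta^2(\rho+4\rho^3)\le\frac{\eta^2\rho}{1-\rho}=\frac{\eta^2n}{2\alpha}.\tag{4}$$

*The signal.* Fix $V>0$ and take $A=\sqrt{V(2\alpha+1)}$. Then $\Delta=\eta\,\mathbb E_{\nu_0}[\psi\,\sigma(\sqrt V\phi_1)]/A$.

As $\alpha\to\infty$, $\phi_1(q)$ converges, together with all its moments, to a standard Gaussian $\zeta$. Hence $\phi_3$, as a polynomial in $\phi_1$, converges to $(\zeta^3-3\zeta)/\sqrt6$. Gaussian integration by parts and (3) give

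$$\frac{\sqrt{2\alpha}\,\Delta}{\eta}\to g(V):=\mathbb E\sigma'(\sqrt V\zeta)-\frac{2V}{\sqrt6}\,\mathbb E\sigma'''(\sqrt V\zeta)
=\mathbb E\Big[\frac1{(1+2\tau V)^{1/2}}+\frac{4\tau V}{\sqrt6\,(1+2\tau V)^{3/2}}\Big].$$

We have $g(0)=1$ and $g'(0)=4/\sqrt6-1>0$, so $g(V)>1$ for some $V$. By (4), any $\beta\in(1,g(V)^2)$ works once $\alpha$ is large. For erf, $g(1/6)=\sqrt3/2+\sqrt2/8$, whose square exceeds $1.087$. Finally, $\Delta\le\sigma(A)/A<1$. ∎

### 4.2 Many layers

Call a channel from a sign to a vector of signs *symmetric* if negating the input negates the output in law. The next lemma is a form of the comparison with erasure channels of Polyanskiy and Wu (2017). We include the short proof.

**Lemma 4.** *Let $\xi,\xi_1,\dots,\xi_K$ be uniform signs with any joint law. Let each $Y_i$ be obtained from $\xi_i$ through an independent symmetric channel, and put $h_i=h(\xi_i;Y_i)$. Let $E$ contain each $i$ independently with probability $h_i$. Then*

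$$h(\xi;Y_1,\dots,Y_K)\le\mathbb E_E\,h\big(\xi;(\xi_i)_{i\in E}\big).$$

*Proof.* We replace the $Y_i$ one at a time by an observation that reveals $\xi_i$ with probability $h_i$ and is otherwise blank. Condition on the other observations. The conditional mean of $\xi$ given $\xi_i$ is affine in $\xi_i$. So it suffices to show that

$$\operatorname{Var}\mathbb E[\xi_i\mid Y_i]\le h_i\operatorname{Var}\xi_i$$

whenever $\xi_i$ has some mean $\mu\in(-1,1)$.

Let $r(Y_i)$ be the posterior mean under a uniform input, and let $\mathbb E_0$ denote expectation under that input. Under an input of mean $\mu$, the output has relative density $1+\mu r$ and the posterior mean is $(\mu+r)/(1+\mu r)$. Since $r$ is symmetrically distributed under $\mathbb E_0$,

$$\operatorname{Var}\mathbb E[\xi_i\mid Y_i]=\mathbb E_0\frac{(1-\mu^2)^2r^2}{1+\mu r}=\mathbb E_0\frac{(1-\mu^2)^2r^2}{1-\mu^2r^2}\le(1-\mu^2)h_i .\qquad∎$$

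We now define a broadcast process in the spirit of Evans et al. (2000). Fix the objects of Lemma 3 and put $c=1/\log(1/\Delta)$. The depth condition in Theorem 3 then says that $\theta:=\gamma/\Delta^d\le1/2$. Take a $K$-ary tree of height $d+1$, with $K=\lceil(2(d+1)/(\Delta\gamma\epsilon))^2\rceil$.

The root carries a uniform label $y$ and gives its children independent signs of mean $\theta y$. Every other internal node $v$, holding the sign $\xi_v$, draws a fresh $p_v\sim\nu$ and gives its children independent signs of mean $\xi_vp_v$.

**Lemma 5.**

- *(a) Some $F\in\mathcal F_d$, applied to the leaf signs, has $\mathbb P\{yF\le\gamma/2\}\le\epsilon$.*
- *(b) Any randomised guess of $y$ from the signs on a fixed set $S$ of leaves is wrong with probability at least $\frac14\exp(-4\gamma^2|S|/\beta^d)$.*

*Proof.* (a) At the leaves put $z_v=\bar z_v=\xi_v$. At the other non-root nodes put

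$$z_v=\frac1{A\Delta}\,\sigma\Big(\frac AK\sum_{w\text{ child of }v}z_w\Big),\qquad\bar z_v=\frac{\sigma(A\xi_vp_v)}{A\Delta}.$$

Let $F$ be $\Delta^d$ times the average of $z_w$ over the children of the root. For $d\ge1$ its row norms are $A$, then $d-1$ copies of $1/\Delta$, then $\Delta^{d-1}/A$. Their product is one, as it also is for $d=0$.

We have $|\bar z_w|\le1/\Delta$ and $\mathbb E[\bar z_w\mid\xi_w]=\xi_w$. Given $(\xi_v,p_v)$, the values $\bar z_w$ at the children of $v$ are therefore independent with mean $\xi_vp_v$. Let $e_t=\mathbb E|z_v-\bar z_v|$ at height $t$. Since $\sigma$ is 1-Lipschitz,

$$e_0=0,\qquad\Delta e_t\le e_{t-1}+\frac1{\Delta\sqrt K}.$$

Consequently $\mathbb E|F-\gamma y|\le\Delta^d\big(e_d+1/(\Delta\sqrt K)\big)\le(d+1)/(\Delta\sqrt K)\le\gamma\epsilon/2$. Markov's inequality gives (a).

(b) Let $Y_v$ list the signs on the leaves of $S$ below $v$, and put $h_v=h(\xi_v;Y_v)$. All these channels are symmetric. At a leaf, $h_v=\mathbf 1\{v\in S\}$. At any other non-root node, Lemmas 4 and 3 give

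$$h_v\le\frac{\Delta^2}\beta\,\mathbb E|E|=\frac{\Delta^2}\beta\sum_{w\text{ child of }v}h_w .$$

Summing over the children $w$ of the root, we get $\theta^2\sum_wh_w\le\gamma^2|S|/\beta^d$.

Given $y=\pm1$, these $Y_w$ are independent, with densities $1\pm\theta r_w$ relative to their marginal laws, where $r_w=\mathbb E[\xi_w\mid Y_w]$. The Hellinger affinity of the two joint laws is

$$\prod_w\mathbb E\sqrt{1-\theta^2r_w^2}\ \ge\ \prod_w(1-\theta^2h_w)\ \ge\ \exp(-2\gamma^2|S|/\beta^d).$$

By Cauchy–Schwarz, the Bayes error is at least a quarter of the squared affinity. ∎

Appendix C passes from sets of leaves to arbitrary posteriors and completes the proof of Theorem 3.

## 5 CONCLUSION

The averaging argument for SHEL networks extends to every depth. Under $L_1$ constraints, a deep erf or tanh network can be fully derandomised at a cost polynomial in the inverse margin and independent of its hidden architecture. The quadratic dependence on the margin does not extend, whichever proxy or concentration inequality is used.

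Bound (1) fixes the dependence on $N$ and $\epsilon$, and fixes the price of depth up to the constant in its exponent. We have not determined that constant. At unbounded depth the exponent of $1/\gamma$ for bias-free networks is strictly above $2$ and at most $4$, and the excess over $2$ that our example provides is small. The lower bound also leaves room for priors that depend on the data or on its distribution. It would be interesting to know whether Theorem 2 survives skip connections, which restore the range that saturation removes.

## A PROOF OF LEMMA 2

We may assume $b\ge0$.

(a) By (3),

$$I\le\int_0^1(1+2A^2s^2/3)^{-3/2}ds=(1+2A^2/3)^{-1/2}.$$

Both claims follow from Bernoulli's inequality.

(b) Put $k(u)=\mathbb E[\tau e^{-\tau u^2}]\le1$, so that $\sigma''(u)=-2uk(u)$. Then $Z_0=\sigma'(A)+2A\int_0^Ak$. This equals $1$ at $A=0$ and has derivative $2\int_0^Ak\le2A$. Hence $Z_0\le1+A^2$.

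Next, $\int_{\mathbb R}k=\mathbb E\sqrt{\pi\tau}\le\sqrt\pi$, so $Z_b\le1+2\sqrt\pi A$. Therefore $Z_bI\le1+2\sqrt\pi\,\sigma(A)<5$.

For erf, $Z_0I=\sigma(A)e^{-A^2}/A+2\sigma(A)^2$, which tends to $\pi/2$ as $A\to\infty$. Its derivative is

$$e^{-A^2}\Big(2\sigma(A)-\frac{\sigma(A)-Ae^{-A^2}}{A^2}\Big).$$

This is non-negative, because $\sigma(A)-Ae^{-A^2}=\int_0^A2u^2e^{-u^2}du\le2A^2\sigma(A)$.

(c) Since $\sigma'$ is even and decreasing in $|u|$, we have $I_b\le I$. Symmetrising in $s$,

$$I_b=\mathbb E\Big[e^{-\tau b^2}\int_0^1e^{-\tau A^2s^2}\cosh(2\tau bAs)\,ds\Big],$$

so $I-I_b\le\mathbb E[1-e^{-\tau b^2}]$. Now $b^2\le2(b-A)^2+2A^2$, and $t\mapsto1-e^{-t}$ is increasing, subadditive and at most $t$. Hence

$$I-I_b\le2\big(1-\sigma'(b-A)\big)+2A^2 .$$

Also $Z_b\le\sigma'(b-A)+2A^2$, because $k\le1$. Multiply this by $C$, add the previous inequality, and use $C\ge2$. ∎

## B PROOF OF THEOREM 2

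*The prior.* Delete all gates of fan-in one, which are identities. A formula with $\ell$ leaves then has at most $2\ell-2$ edges, so there are at most $16^\ell$ shapes. A gate of fan-in $r$ has $r\le2^{r-1}$ possible thresholds, and the numbers $r-1$ sum to $\ell-1$. Each leaf has at most $3N$ labels. So there are at most $(96N)^\ell$ formulas of size $\ell$, and some distribution $\Pi$ has $\Pi(f)\ge(192N)^{-|f|}$ for all $f$.

The prior draws $\hat c$ uniformly from the multiples of $\gamma/2$ within distance $\gamma/4$ of $[-2,2]$. There are at most $10/\gamma$ of these. It draws $n\ge0$ with probability $2^{-n-1}$, and then $f_1,\dots,f_n\sim\Pi$ independently. It outputs

$$\hat c+\frac{R_n}n\sum_{i=1}^nf_i,\qquad R_n=\gamma\sqrt{\frac n{32\log(1/\epsilon)}},$$

or just $\hat c$ if $n=0$.

*The proxy.* Take $c_F$, $R$ and $f$ from Theorem 1. Since $R\le1$ and $|F(0)|\le1$, we have $|c_F|\le2$. Fix a grid point with $|\hat c-c_F|\le\gamma/4$.

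If $R\le\gamma/4$, the constant $\hat c$ is a proxy, at cost $\log(20/\gamma)$. Otherwise take

$$n=\lceil32R^2\gamma^{-2}\log(1/\epsilon)\rceil\le64R^2\gamma^{-2}\log(1/\epsilon),$$

so that $R_n\ge R$. Let each $f_i$ be an independent copy of $f$ multiplied by an independent sign of mean $R/R_n$. The resulting function has mean $F+\hat c-c_F$. By Hoeffding's inequality, at any $x$ it deviates from this mean by more than $\gamma/4$ in a given direction with probability at most $\exp(-n\gamma^2/(32R_n^2))=\epsilon$. So its law $P$ is a proxy.

*The divergence.* For discrete laws, $\operatorname{KL}(P,P_0)\le\mathbb E_P\log(1/P_0)$. Passing from descriptions to functions cannot increase the divergence. Therefore

$$\operatorname{KL}(P,P_0)\le\log(20/\gamma)+n\,\mathbb E|f|\,\log(384N).$$

Since $RG\le1$ and $G\le4/\gamma$, Theorem 1 gives $R^2\,\mathbb E|f|\le\Gamma$. Finally, $\log(20/\gamma)\le\gamma^{-2}\log(384N)\log(1/\epsilon)$. ∎

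## C PROOF OF THEOREM 3

We adapt the dense-restriction argument used in lifting theorems (Göös et al., 2016, 2017).

*The distributions.* Let $\mathcal L$ be the set of $K^{d+1}$ leaves, and let $n=\lfloor N/|\mathcal L|\rfloor$. We have $\log K=O(\log(1/(\gamma\epsilon)))$. For a large enough constant $C$, the hypothesis on $N$ therefore gives

$$(1+n^{-1/2})^{|\mathcal L|}-1\le\epsilon^2,\qquad\log n\ge\tfrac34\log N,\qquad\log N\ge4 .$$

Give each leaf $v$ its own block of coordinates $x_{v,1},\dots,x_{v,n}$, and set unused coordinates to zero. For $a\in[n]^{\mathcal L}$, define $\mathcal D_a$ as follows. Run the broadcast process, set $x_{v,a_v}=\xi_v$, and fill the rest of each block with independent uniform signs. Write $L^a$ for the loss under $\mathcal D_a$. By Lemma 5(a), the network $F_a\in\mathcal F_d$ that reads the coordinates $x_{v,a_v}$ has $L^a_{\gamma/2}(F_a)\le\epsilon$.

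*A fixed function is rarely accurate.* Put $s=\beta^d\log(1/(20\epsilon))/(4\gamma^2)$. We claim that for every function $f$, the set $E_f=\{a:L^a(f)\le4\epsilon\}$ has density at most $n^{-s/2}$ in $[n]^{\mathcal L}$.

Suppose $E_f$ is non-empty and let $a$ be uniform on it. Choose an inclusion-maximal $S\subseteq\mathcal L$ for which some $a^\star$ satisfies $\mathbb P\{a_S=a^\star\}\ge n^{-|S|/2}$. Such an $S$ exists because the empty set qualifies. This probability is at most $n^{|\mathcal L|-|S|}/|E_f|$, so $E_f$ has density at most $n^{-|S|/2}$. It remains to show that $|S|\ge s$.

Let $\mu$ be the law of $a$ given $a_S=a^\star$. By maximality, $\mu\{a_{S'}=a'\}<n^{-|S'|/2}$ for every non-empty $S'$ disjoint from $S$ and every $a'$.

Let $\mathcal D'$ be the distribution that plants only the signs of $S$, at the positions $a^\star$, and leaves all other block coordinates uniform. Given the label and the leaf signs, the mixture $\mathbb E_{a\sim\mu}\mathcal D_a$ has density

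$$g(x)=\mathbb E_{a\sim\mu}\prod_{v\notin S}(1+\xi_vx_{v,a_v})$$

relative to $\mathcal D'$. Expanding the product and using Parseval's identity,

$$\mathbb E_{\mathcal D'}(g-1)^2=\sum_{\emptyset\ne S'\subseteq\mathcal L\setminus S}\ \sum_{a'}\mu\{a_{S'}=a'\}^2\le\sum_{S'\ne\emptyset}n^{-|S'|/2}\le\epsilon^2 .$$

So $f$ has loss at most $5\epsilon$ under $\mathcal D'$. Under $\mathcal D'$, however, $f(x)$ is a randomised function of the signs on $S$. Lemma 5(b) gives $\frac14\exp(-4\gamma^2|S|/\beta^d)\le5\epsilon$, which means $|S|\ge s$. This proves the claim.

*The divergence.* Averaging the claim over $f\sim P_0$ yields an $a$ for which $\mathcal A=\{f:L^a(f)\le4\epsilon\}$ has $P_0(\mathcal A)\le n^{-s/2}$. Take $F=F_a$ and $\mathcal D=\mathcal D_a$.

If $L(P)\le2\epsilon$, then $P(\mathcal A)\ge1/2$ by Markov's inequality. Data processing gives

$$\operatorname{KL}(P,P_0)\ge\frac12\log\frac1{P_0(\mathcal A)}-\log2\ge\frac s4\log n-\log2 .$$

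Write $\Xi=\beta^d\gamma^{-2}\log N\log(1/\epsilon)$, so that $\Xi\ge16\log400>128\log2$. Since $\log(1/(20\epsilon))\ge\frac12\log(1/\epsilon)$, the right-hand side above is at least $3\Xi/128-\log2\ge\Xi/64$.

Lastly, if $yF(x)>\gamma/2$ and $yf(x)\le0$, then $y(F(x)-f(x))>\gamma/2$. Every proxy $P$ for $F$ thus has $L(P)\le L_{\gamma/2}(F)+\epsilon\le2\epsilon$, and the bound applies to $\kappa(F,P_0;\gamma,\epsilon)$. ∎
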